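# The Multivariate Nonlinear Causality Test for Standardized Series in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai et al. (2017) prove a central limit theorem (CLT) for a multivariate Hiemstra–Jones statistic with fixed dimension and deterministic radius. Their test, however, is run after every series has been divided by its sample standard deviation. We prove a CLT for the statistic that is actually computed, with an explicit standard error, and let the number $d$ of series, the lags and the radius vary with the sample size $n$. For sub-Gaussian, geometrically strongly mixing data satisfying regularity conditions, $d$ may be as large as $n^{2-\epsilon}$. If the data are also absolutely regular at a polynomial rate, $d$ may be as large as $\exp(n^c)$. With deterministic radii there is no restriction on $d$. We also find how many close pairs the test needs. At mixing rate $k^{-p}$, the normal approximation holds uniformly over nondegenerate null laws if and only if the expected number of close pairs is of larger order than $n^{2/(p+1)}$.

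**Keywords:** nonlinear Granger causality, Hiemstra–Jones test, estimated scales, high dimension, strong mixing

## 1 Introduction

Granger (1969) proposed to judge causality between time series by whether the past of one helps to predict the other. Linear regressions can miss such an effect, and Hiemstra and Jones (1994) gave a widely used alternative that compares conditional frequencies of close pairs of observations. Bai, Wong and Zhang (2010) carried it over to two groups of series.

Diks and Panchenko (2006) showed that the identity examined by this test differs from conditional independence. Recent work on Granger causality formulated through conditional laws or means includes Hui et al. (2025) and Shi and Shah (2026). Bai et al. (2016, 2017) keep the Hiemstra–Jones identity and observe that it depends on the time gap within a pair. They estimate it at one fixed gap and prove a CLT, first for two series and then for two groups. The multivariate result, Theorem 3.1 of Bai et al. (2017), is the one improved here.

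That theorem does not cover the standardization used in practice, which puts $d$ estimated parameters inside discontinuous functions. Estimated parameters of fixed dimension are treated by Randles (1982), and the entropy approach is described by van der Vaart and Wellner (2007). Here the relevant sets form a class of Vapnik–Chervonenkis dimension $d$, so the usual entropy bounds give nothing once $d\ge n$. Our main result, Theorem 3.2, goes past that point under strong mixing. Its proof compares the estimated scales with leave-out estimates, as in sample splitting (Schick, 1986) and stability arguments (Chen, Syrgkanis and Austern, 2022). Strong mixing does not make a high-dimensional leave-out estimate nearly independent of the omitted data in total variation. We overcome this with the Chebyshev approximation of a conjunction, known from Nisan and Szegedy (1994).

A second difficulty is that close pairs may become rare as $d$ grows. Limit theorems for ordinary sums under weak mixing or variance conditions are given by Rio (1995), Merlevède and Peligrad (2000), Hafouta (2021) and Janson (2021), whose martingale method we adapt. Davis and Mikosch (2009) treat ratios of rare counts under an anti-clustering condition. Jirak and Wu (2026) obtain sharp rates for studentized sums and Lipschitz $U$-statistics with positive long-run variance. These results do not cover a growing number of estimated radii.

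Section 2 recalls the existing test. Section 3 gives the new statistic and its limit theory. Section 4 shows that the required number of close pairs is sharp, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Fixed-Gap Test of Bai et al.

Let $X_t\in\mathbb R^{n_1}$ and $Y_t\in\mathbb R^{n_2}$, and let $Z_t=(X_t',Y_t')'$ be strictly stationary, of dimension $d=n_1+n_2$. Write $\alpha(k)$ and $\beta(k)$ for the strong mixing and absolute regularity coefficients between $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$. The maximum norm is denoted by $\|\cdot\|$.

Each component series has a lag length, and each component of $X$ also has a lead length. A lag vector at time $t$ ends at $t-1$, and a lead vector starts at $t$. Give series $j$ a radius $e_j$, and call two of its vectors *close* if their distance is at most $e_j$. For a gap $l\ge1$, define three indicators comparing times $t$ and $t+l$:

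- $A_t=1$ if the lag vectors are close for every component of $X$;
- $B_t=1$ if the lag vectors are close for every component of $Y$;
- $F_t=1$ if the lead vectors are close for every component of $X$.

Let $L$ and $m_x$ be the largest lag and lead lengths, and put $w=L+l+m_x-1$. A sample of size $T$ gives $n=T-w$ such triples, which we number $t=1,\dots,n$. Set
$$
(I_{1t},I_{2t},I_{3t},I_{4t})=(A_tB_tF_t,\ A_tB_t,\ A_tF_t,\ A_t),\qquad C_k=EI_{kt},\qquad \hat C_k=\frac1n\sum_{t=1}^nI_{kt}.
$$
Assume $C_2>0$, and write
$$
r_1=\frac{C_1}{C_2},\qquad r_2=\frac{C_3}{C_4},\qquad \kappa=\frac{C_2}{C_4},\qquad \theta=r_1-r_2,\qquad N=nC_2 .
$$
Thus $N$ is the expected number of pairs with close histories. A hat on these quantities means that each $C_k$ is replaced by $\hat C_k$, and ratios with zero denominator are set to zero.

**Definition 2.1.** The hypothesis of no strict Granger causality from $Y$ to $X$ at gap $l$ is $H_0:\theta=0$.

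Bai et al. (2017) fix the process, the lengths, the gap and a common radius $e$. They assume $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$ for some $\delta>0$, and show that $T_n=\sqrt n\,\hat\theta\to\mathcal N(0,\sigma^2)$ in law under $H_0$.

**Remark.** Standardizing the series amounts to using the random radii $e_j=e\hat\sigma_j$, where $\hat\sigma_j^2=T^{-1}\sum_t(Z_{jt}-\bar Z_j)^2$. Every summand then depends on the whole sample, and a CLT for mixing sums no longer applies directly.

## 3 A Test for Standardized Series in Growing Dimension

From now on the law of $Z$, the dimension, the lengths, the gap and the radii may all depend on $n$.

**Definition 3.1.** An integer $q>w$ is *admissible* if $n\alpha(q-w)\le q$.

For an admissible $q$, put
$$
\xi_t=I_{1t}-r_1I_{2t}-\kappa(I_{3t}-r_2I_{4t}),\qquad \gamma(h)=E\xi_0\xi_h,\qquad s^2=\max\Big\{0,\ n\sum_{|h|\le q}\gamma(h)\Big\}.
$$
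Note that $E\xi_t=0$ and $|\xi_t|\le2$.

We estimate $s$ by the equal-weighted cosine method (Müller, 2007; Lazarus et al., 2018). For a sequence $x=(x_1,\dots,x_n)$ and an integer $K<n$, define the seminorm $[x]_K$ by
$$
[x]_K^2=\frac1K\sum_{j=1}^K\Big(\sum_{t=1}^nc_{jt}x_t\Big)^2,\qquad c_{jt}=\sqrt2\cos\frac{\pi j(t-1/2)}n .
$$
It vanishes on constant sequences. Let $\hat\xi_t$ be $\xi_t$ with $\hat r_1,\hat r_2,\hat\kappa$ inserted. Our statistic is
$$
Q_n=\frac{\hat N\hat\theta}{\hat s},\qquad \hat s=[\hat\xi]_K .
$$
It is $T_n$ divided by the standard error $\hat s/(\sqrt n\hat C_2)$. Throughout, we take
$$
K\to\infty,\qquad K^2q\le n. \tag{1}
$$

We begin with deterministic radii.

**Theorem 3.1.** *If (1) holds and $s/q\to\infty$, then $\hat N/N\to1$ and $\hat s/s\to1$ in probability, and*
$$
\hat N(\hat\theta-\theta)/\hat s\xrightarrow{d}\mathcal N(0,1).
$$

For a fixed process and design, an admissible $q=o(\sqrt n)$ exists whenever $k\alpha(k)\to0$. This is the rate found for bounded sums by Merlevède and Peligrad (2000), and it follows from the assumption of Bai et al. Under their assumption, taking also $q\to\infty$ gives $s^2/(nC_2^2)\to\sigma^2$. Theorem 3.1 therefore contains their theorem whenever $\sigma>0$.

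Now suppose that the series are standardized. Let series $j$ have variance $\sigma_j^2\in(0,\infty)$, and put $Z^\circ_{jt}=(Z_{jt}-EZ_{jt})/\sigma_j$. Write $I_{kt}(u)$, $C_k(u)$ and $\theta(u)$ for the quantities with radii $e_j=e\sigma_j\sqrt{1+u_j}$. The standardized data correspond to
$$
\hat u_j=\hat\sigma_j^2/\sigma_j^2-1 .
$$
Estimates are now computed at $\hat u$, while population quantities without an argument refer to $u=0$.

We assume that, for some $\Lambda=\Lambda_n\ge2$ and all $\|u\|,\|v\|\le1/\Lambda$,
$$
|C_k(u)-C_k(v)|\le\Lambda\|u-v\|\times\begin{cases}C_2,&k=1,2,\\ C_4,&k=3,4.\end{cases} \tag{2}
$$
Split the $T$ sample times into consecutive blocks $\mathcal B_1,\dots,\mathcal B_J$ whose lengths differ by at most one, and set
$$
y_{ij}=\frac1T\sum_{t\in\mathcal B_i}\{(Z_{jt}^{\circ})^2-1\},\qquad \omega_J=\max_{i,j}|y_{ij}|+\max_j(\bar Z^\circ_j)^2 .
$$
The blocks are used only in the analysis.

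**Theorem 3.2.** *Assume (1) and (2). Suppose that for some $J\to\infty$, with $g=\lfloor n/(2J)\rfloor$,*

*(i) $J^2q=o(s)$;*

*(ii) $N\Lambda\omega_J=o_P(s)$;*

*(iii) either $\sqrt d\,\log^2J=o\big(\log(1/\alpha(g))\big)$ or $J^4\beta(g)\to0$.*

*Then, for the standardized data, $\hat N/N\to1$ and $\hat s/s\to1$ in probability, and*
$$
\hat N\{\hat\theta-\theta(\hat u)\}/\hat s\xrightarrow{d}\mathcal N(0,1).
$$
*In particular, $Q_n\to\mathcal N(0,1)$ in law if $\theta(u)=0$ for $\|u\|\le1/\Lambda$.*

The last hypothesis says that $H_0$ survives small changes in the units of measurement. If $H_0$ holds only at $u=0$, the term $\theta(\hat u)$ must be kept. It can be of order $n^{-1/2}$ even in fixed dimension, and it is absent from the variance formula of Bai et al.

The following conditions are easier to check. Put $\ell=\log(nd)$.

**Corollary 3.1.** *With $K=\lfloor n^{1/4}\rfloor$, the conclusions of Theorem 3.2 hold in each of the following cases.*

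*(a) The process and the design are fixed, $\sigma>0$, and the $C_k(u)$ are Lipschitz near $0$. For some $\delta>0$, $E\|Z_t\|^{4+2\delta}<\infty$ and $\sum_k\alpha(k)^{\delta/(2+\delta)}<\infty$. Here $q$ is admissible, $q\to\infty$ and $q=o(\sqrt n)$.*

*(b) Condition (2) holds and $q$ is the smallest admissible integer. For constants $c_0>0$ and $b\ge1$, and for all $j$ and $k$,*
$$
E\exp\{(Z^{\circ}_{jt})^2/c_0\}\le2,\qquad \alpha(k)\le c_0\exp(-k/c_0),
$$
$$
w+\Lambda\le c_0\ell^b,\qquad s^2\ge N/c_0,\qquad N\ge\ell^{10b+21}.
$$
*Moreover, $d\le n^{2-\epsilon}$ for some fixed $\epsilon>0$.*

*(c) The conditions of (b) hold, with $d\le n^{2-\epsilon}$ replaced by $\beta(k)\le c_0k^{-2}$.*

When $C_2$ is bounded away from zero, case (c) allows $d=\exp(n^c)$ for any $c<1/(10b+21)$.

For an example, let $Z$ be Gaussian with $w$ bounded and $e=O(\sqrt\ell)$. Suppose that $C_2$ and the variances of $Z^\circ_{j,t+l}-Z^\circ_{jt}$ are bounded below. Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017) states that a centered Gaussian vector $G\in\mathbb R^m$ with variances at least $v^2$ satisfies
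$$
P(G\le x+\tau\mathbf 1)-P(G\le x)\le\tau(\sqrt{2\log m}+2)/v .
$$
It gives (2) with $\Lambda=O(\ell)$, whatever the correlations between the series.

The remaining conditions are met, for instance, by independent standard normal entries with $n_1=n_2$, unit lengths, $l=2$, and $e$ chosen so that $C_4=1/2$. In that case $\gamma(0)=1/32$ and all $\gamma(h)\ge0$, so $N=n/4$ and $s^2\ge N/8$.

The test rejects when $|Q_n|$ exceeds the two-sided normal critical value. If $N\theta(\hat u)/s\to\mu$ in probability, Theorem 3.2 gives $Q_n\to\mathcal N(\mu,1)$, which determines the local power.

## 4 Size and Power When Close Pairs Are Rare

When $s^2$ is of order $N$, Theorem 3.1 asks for $N/q^2\to\infty$. We show that this cannot be weakened.

Take $n_1=1$, unit lead and lag lengths, a fixed gap $l$, and radii $1/2$. Let $a(k)>0$ be nonincreasing and tend to zero, and put
$$
h_n=\min\{h\ge1:na(h)\le h\},\qquad q=h_n+w .
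$$
Then $h_n\to\infty$ and $h_n=o(n)$. Choose $K$ as in (1), and let $N_n\to\infty$ with $N_n\le n/8$. Let $\mathcal H_n$ consist of all stationary laws, with any $n_2$, for which
$$
\theta=0,\qquad \alpha(k)\le a(k)\ \text{ for all }k,\qquad N\ge N_n,\qquad s^2\ge N/10 .
$$
As alternatives we use
$$
X_t=Y_{1,t-1}\zeta_t, \tag{3}
$$
where the $Y_t$ are i.i.d. uniform on $\{-1,1\}^{n_2}$ and the $\zeta_t$ are i.i.d. signs with mean $\nu>0$, independent of $Y$.

**Theorem 4.1.** *(a) We have $\sup_{P\in\mathcal H_n}\sup_x|P(Q_n\le x)-\Phi(x)|\to0$ if and only if $N_n/h_n^2\to\infty$.*

*(b) If $N_n/h_n^2\to0$, there are laws $P_n$ of the form (3) and null laws $P_n'\in\mathcal H_n$ with the following properties. Under $P_n$ we have $N\asymp N_n$ and $N\theta/s\to\infty$. The total variation distance between the two laws of the sample tends to zero.*

*For the counterexamples in both parts, standardization does not change the statistic.*

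By (b), every test that detects these alternatives with probability tending to one has worst-case size tending to one. This includes $T_n$ with any standard error that is ratio-consistent under $P_n$, whether obtained by a bootstrap or otherwise.

The threshold $h_n^2$ has order $n^{2/(p+1)}$ for $a(k)=k^{-p}$, and order $\log^2n$ for a geometric rate. When $N_n$ is proportional to $n$, the condition in (a) is equivalent to $ka(k)\to0$.

## 5 Conclusion and Remarks

The fixed-gap test remains valid after in-sample standardization, even when there are many more estimated scales than observations. With deterministic radii, its uniform validity is decided by the expected number of close pairs and the mixing rate, through an exact threshold.

We do not claim that the dimension ranges or the logarithmic powers in Corollary 3.1 are optimal. The results are asymptotic, and no simulations are reported. As in Bai et al. (2017), the hypothesis tested is the Hiemstra–Jones identity, which should not be read as conditional independence.

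## Appendix

The letter $C$ without a subscript denotes a constant that does not depend on $n$. We use the covariance inequality of Ibragimov (1962). If $U$ and $V$ are bounded and measurable with respect to $\sigma$-fields $\mathcal F$ and $\mathcal G$ with strong mixing coefficient $\bar\alpha$, then $|\mathrm{Cov}(U,V)|\le4\bar\alpha\|U\|_\infty\|V\|_\infty$. Consequently $E|E(V\mid\mathcal F)-EV|\le4\bar\alpha\|V\|_\infty$.

The indicators at time $t$ depend on $w+1$ consecutive observations. Any sequence of functions of these windows therefore has mixing coefficient at most $\alpha(q-w)\le q/n$ at distance $q$.

Also $E\xi_t^2\le4C_2$, so $s^2\le12qN$. Hence $J^2q=o(s)$ implies
$$
Js/N\to0,\qquad J^2q/N\to0. \tag{A.1}
$$
For Theorem 3.1 we use (A.1) with $J=1$.

### A1: Limit theorems for strongly mixing arrays

The first lemma uses a martingale decomposition in the manner of Gordin (1969) and Janson (2021).

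**Lemma A1.** *Let $\eta_1,\dots,\eta_m$ be centered, with $|\eta_t|\le2$ and mixing coefficient at most $\bar\alpha$ at distance $q$. For deterministic weights $|c_t|\le3$ we can write $\sum_tc_t\eta_t=M(c)+R(c)$. Here $M(c)$ is linear in $c$ and is a sum of $\lceil m/q\rceil$ martingale differences bounded by $Cq$. Moreover,*
$$
EM(c)^2\le Cq\sum_tE\eta_t^2,\qquad |R(c)|\le R,\qquad ER\le Cm\bar\alpha,
$$
*where $R$ does not depend on $c$.*

*Suppose also that $m\bar\alpha\le q\le m$, and put $\Sigma(c)=\sum_{|t-t'|\le q}c_tc_{t'}E\eta_t\eta_{t'}$. Then $|EM(c)^2-\Sigma(c)|\le Cq^2$. Along any sequence with $\Sigma(c)/q^2\to\infty$, we have $M(c)/\sqrt{\Sigma(c)}\to\mathcal N(0,1)$ in law.*

*Proof.* Set $\eta_t=0$ outside $[1,m]$, and let $U_i=q^{-1}\sum_{(i-1)q<t\le iq}c_t\eta_t$. Let $E_i$ denote expectation given $(\eta_t)_{t\le iq}$. With $\bar m=\lceil m/q\rceil$, define
$$
f_i=E_iU_{i+1},\qquad \epsilon_i=E_{i-1}U_{i+1},\qquad D_i=U_i+f_i-f_{i-1}-\epsilon_i .
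$$
Then $D_i=U_i+f_i-E_{i-1}(U_i+f_i)$ is a bounded martingale difference, and $f_0=f_{\bar m}=0$. Take $M(c)=q\sum_{i=1}^{\bar m}D_i$ and $R(c)=q\sum_{i=1}^{\bar m}\epsilon_i$.

We have $v_i:=ED_i^2\le2EU_i^2+2EU_{i+1}^2$, so the Cauchy–Schwarz inequality gives the bound on $EM(c)^2$. The covariance inequality gives the bound on
$$
R=3\sum_i\ \sum_{iq<t\le(i+1)q}|E_{i-1}\eta_t| .
$$

For the second part, note that $\bar m\bar\alpha\le2$. With $V_i=U_i^2+2U_iU_{i+1}$,
$$
E_{i-1}D_i^2=E_{i-1}(V_i+f_i^2)-(f_{i-1}+\epsilon_i)^2. \tag{A.2}
$$
Since $E|\epsilon_i|\le C\bar\alpha$, summation gives $\sum v_i=\sum EV_i+O(1)$. The sum $q^2\sum EV_i$ contains every term of $\Sigma(c)$ and at most $2mq$ further terms, each bounded by $C\bar\alpha$. This proves the variance comparison.

Let $G_i$ be the bounded variable $E_iV_{i+1}-f_i^2$, centered at its mean. We have $E|E_{i-1}V_{i+1}-EV_{i+1}|\le C\bar\alpha$. Hence (A.2) gives
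$$
E_{i-1}(D_i^2+G_i)=G_{i-1}+v_i+\rho_i,\qquad E|\rho_i|\le C\bar\alpha .
$$
The martingale differences $W_i=D_i^2+G_i-G_{i-1}-v_i-\rho_i$ therefore satisfy
$$
EW_i^2=E(D_i^2+G_i)^2-E(G_{i-1}+v_i+\rho_i)^2\le EG_i^2-EG_{i-1}^2+C(v_i+\bar\alpha).
$$
The terms in $G_i$ telescope, and we obtain
$$
E\Big|\sum_i(D_i^2-v_i)\Big|\le C\Big\{1+\Big(\sum_iv_i\Big)^{1/2}\Big\}.
$$
If $\Sigma(c)/q^2\to\infty$, then $\sum v_i\to\infty$ and $\sum D_i^2/\sum v_i\to1$ in probability. For uniformly bounded martingale differences, these two facts imply $\sum D_i/(\sum v_i)^{1/2}\to\mathcal N(0,1)$ (McLeish, 1974). ∎

**Lemma A2.** *Under the assumptions of Theorem 3.1, $s^{-1}\sum_t\xi_t\to\mathcal N(0,1)$ in law and $[\xi]_K/s\to1$ in probability.*

*Proof.* The vectors $c_j=(c_{jt})_t$ are orthogonal, with squared length $n$. Let $c$ be either the constant vector $1$ or a combination $\lambda c_j+\lambda'c_{j'}$, where $j\ne j'$ are at most $K$ and $\lambda^2+\lambda'^2=1$. Extend $c$ by zero. For $|h|\le q$,
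$$
0\le n-\sum_tc_tc_{t+h}=\frac12\sum_{t\in\mathbb Z}(c_t-c_{t+h})^2\le C\Big(|h|+\frac{K^2h^2}n\Big)\le Cq .
$$
Thus Lemma A1 applies to $\xi$ with $\Sigma(c)=s^2+O(q^2)$ and $R=O_P(q)$. The constant vector gives the first claim.

Put $x_j=M(c_j)/s$. By the Cramér–Wold device, $(x_j,x_{j'})$ tends to a standard bivariate normal vector along every sequence of distinct indices. Also $Ex_j^2\to1$ uniformly in $j\le K$.

Let $G\sim\mathcal N(0,1)$ and fix $z>0$. The means of the variables $\min(x_j^2,z)$ converge uniformly to $E\min(G^2,z)$, and their covariances for distinct indices converge uniformly to zero. Their average therefore tends to $E\min(G^2,z)$ in $L^2$. The average of the remainders $(x_j^2-z)_+$ has expectation tending to $E(G^2-z)_+$. Letting $z\to\infty$ gives $K^{-1}\sum x_j^2\to1$ in probability.

Finally, $[\xi]_K/s$ differs from $(K^{-1}\sum x_j^2)^{1/2}$ by at most $R/s$. ∎

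### A2: The effect of the estimated scales

Put $\phi_{kt}(u)=I_{kt}(u)$ for $k=1,2$, and $\phi_{kt}(u)=\kappa I_{kt}(u)$ for $k=3,4$. Let $p_k(u)=E\phi_{kt}(u)$ and $\bar\phi_{kt}(u)=\phi_{kt}(u)-p_k(u)$. Then $np_k(0)\le N$, with equality for $k=2,4$. In such functions of $u$, the expectation is always taken before a random argument is inserted.

**Lemma A3.** *Under the assumptions of Theorem 3.2, there are events $\mathcal E_n$ with probability tending to one on which $\|\hat u\|\le1/\Lambda$ and $n|p_k(\hat u)-p_k(0)|\le Js$. Moreover, uniformly over deterministic weights $|c_t|\le3$,*
$$
\Big\|1_{\mathcal E_n}\sum_tc_t\{\bar\phi_{kt}(\hat u)-\bar\phi_{kt}(0)\}\Big\|_{L^2}=o(s),\qquad k=1,\dots,4 .
$$

*Proof.* It suffices to treat one $k$, which we omit from the notation. By (ii), choose positive $\varepsilon=\varepsilon_n\to0$ such that $P(\omega_J\le\tau)\to1$, where $\tau=\varepsilon s/(N\Lambda)$.

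Let $\bar\tau=(2J+5)\tau$ and $\mathcal U=\{u:\|u\|\le\bar\tau\}$. By (A.1), $\Lambda\bar\tau\to0$. So for large $n$, condition (2) gives
$$
n|p(u)-p(v)|\le\varepsilon s\|u-v\|/\tau,\qquad u,v\in\mathcal U. \tag{A.3}
$$

*Step 1: leave-out scales.* Write $y_i=(y_{ij})_{j\le d}$. Clip each coordinate of $\sum_{i'\le i-2}y_{i'}$ to $[-J\tau,J\tau]$ and round it to the nearest multiple of $\tau$. Call the result $u_i^{\rm p}$. Define $u_i^{\rm f}$ in the same way from $\sum_{i'\ge i+2}y_{i'}$. Each coordinate of these two vectors takes at most $2J+1$ values.

Put $u_i=u_i^{\rm p}+u_i^{\rm f}$ and $u_i^\pm=u_i\pm5\tau\mathbf1$. All three vectors lie in $\mathcal U$. Since $\hat u_j=\sum_iy_{ij}-(\bar Z_j^\circ)^2$, on $\{\omega_J\le\tau\}$ we have
$$
\|\hat u\|\le J\tau,\qquad u_i^-\le\hat u\le u_i^+\quad\text{coordinatewise, for every }i. \tag{A.4}
$$

By (A.1), $w=o(n/J)$. Thus for large $n$, the windows with $t\in\mathcal B_i$ are at distance at least $g$ from the observations that determine $u_i^{\rm p}$ and $u_i^{\rm f}$. Sums over $\mathcal B_i$ below are restricted to $1\le t\le n$.

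*Step 2: deterministic arguments.* Let $H_t=\phi_t(\bar\tau\mathbf1)-\phi_t(-\bar\tau\mathbf1)$. Then $0\le H_t\le1$, and (A.3) gives $nEH_t\le CJ\varepsilon s$. By monotonicity,
$$
\phi_t(u)-\phi_t(0)=H_t\{I_t(u)-I_t(0)\},\qquad u\in\mathcal U .
$$
Define
$$
\Gamma_i(u)=\sum_{t\in\mathcal B_i}c_t\{H_tI_t(u)-E[H_tI_t(u)]\},\qquad \chi_i=1\Big\{\sum_{t\in\mathcal B_i}(H_t+EH_t)\le Js\Big\}.
$$
Let $\mathcal E_n$ be the event that $\omega_J\le\tau$ and all $\chi_i=1$. Markov's inequality for $\sum_{t=1}^n(H_t+EH_t)$ shows that $P(\mathcal E_n)\to1$. The first assertions of the lemma now follow from (A.3) and (A.4).

For deterministic $u\in\mathcal U$, Lemma A1 gives $|\Gamma_i(u)|\le|M|+R$ with $EM^2\le Cqs$ and $ER\le Cq/J$. Also $\chi_i|\Gamma_i(u)|\le3Js$. Separating the cases $|M|\ge R$ and $|M|<R$, we get $\chi_i\Gamma_i(u)^2\le4M^2+6JsR$. Hence, by (i),
$$
\sup_{u\in\mathcal U}E\chi_i\Gamma_i(u)^2\le Cqs=o(s^2/J^2). \tag{A.5}
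$$

*Step 3: leave-out arguments.* We claim that, uniformly in $i$ and $c$,
$$
E\chi_i\Gamma_i(v)^2=o(s^2/J^2)\qquad\text{for }v\in\{u_i,u_i^-,u_i^+\}. \tag{A.6}
$$
Let $E^*$ denote expectation when $u_i^{\rm p}$, the collection of windows of block $i$, and $u_i^{\rm f}$ are made independent, with their marginal laws unchanged. By (A.5), $E^*\chi_i\Gamma_i(v)^2\le Cqs$.

The two joint laws are within $2\beta(g)$ in total variation. The two expectations therefore differ by at most $CJ^2s^2\beta(g)$. This proves (A.6) under the second alternative in (iii).

Now assume the first alternative. Let $x_t(u)$ be $d^{-1}$ times the number of series that fail the closeness requirement in $I_t(u)$. Whether series $j$ fails depends on $u$ only through $u_j$. We have $I_t(u)=1\{x_t(u)=0\}$ and $x_t(u)\in\{0\}\cup[1/d,1]$.

Let $\mathsf T_D$ be the Chebyshev polynomial of degree $D=\lceil8\sqrt d\log J\rceil$, and put
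$$
\mathsf P(x)=\frac{\mathsf T_D(1+1/d-x)}{\mathsf T_D(1+1/d)} .
$$
Then $\mathsf P(0)=1$. The numerator is bounded by one in absolute value on $[1/d,1]$, and the denominator is at least $\frac12(1+\sqrt{2/d})^D\ge J^3$. Thus
$$
|\mathsf P(x_t(u))-I_t(u)|\le J^{-3}.
$$

By the Chebyshev recursion, the absolute coefficients of $\mathsf T_D$ sum to at most $3^D$. Those of $\mathsf P$ therefore sum to at most $9^D$. Each power $x_t(u)^r$ is an average of products of $r$ failure indicators. Consequently
$$
\mathsf P(x_t(u))=\sum_{S\subset\{1,\dots,d\},\ |S|\le D}\pi_S\,\Pi_{S,t}(u),\qquad \sum_S|\pi_S|\le9^D,
$$
where the $\pi_S$ are deterministic and $\Pi_{S,t}(u)$ indicates that all series in $S$ fail.

Define $\Gamma_{i,S}$ as $\Gamma_i$, with $\Pi_{S,t}$ in place of $I_t$, and let $\tilde\Gamma_i=\sum_S\pi_S\Gamma_{i,S}$. Everywhere on $\mathcal U$,
$$
\chi_i|\Gamma_{i,S}|\le3Js,\qquad \chi_i|\tilde\Gamma_i-\Gamma_i|\le3s/J^2. \tag{A.7}
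$$

The product $\chi_i\Gamma_{i,S}(v)\Gamma_{i,S'}(v)$ involves at most $2D$ coordinates of each of $u_i^{\rm p}$ and $u_i^{\rm f}$. Splitting according to their values gives at most $(2J+1)^{4D}$ terms. Each term is the product of an indicator of the past, a function of the windows of block $i$ bounded by $9J^2s^2$, and an indicator of the future. Two applications of the covariance inequality show that its expectations under $E$ and $E^*$ differ by at most $72J^2s^2\alpha(g)$. Therefore
$$
\big|(E-E^*)\chi_i\tilde\Gamma_i(v)^2\big|\le72J^2s^2\,81^D(2J+1)^{4D}\alpha(g)\le\frac{s^2}{J^2}\exp(C\sqrt d\log^2J)\,\alpha(g).
$$
By (iii) this is $o(s^2/J^2)$. Using (A.7) under both laws, we obtain (A.6).

*Step 4: return to $\hat u$.* On $\mathcal E_n$, the sum in the lemma equals
$$
\sum_i\{\Gamma_i(u_i)-\Gamma_i(0)\}+\sum_i\sum_{t\in\mathcal B_i}c_t\{\bar\phi_t(\hat u)-\bar\phi_t(u_i)\}.
$$
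Let $\Gamma_i^1$ denote $\Gamma_i$ with unit weights. By monotonicity, (A.4) and (A.3), the absolute value of the double sum is at most
$$
3\sum_i\sum_{t\in\mathcal B_i}\{\phi_t(u_i^+)-\phi_t(u_i^-)+p(u_i^+)-p(u_i^-)\}\le3\sum_i\{\Gamma_i^1(u_i^+)-\Gamma_i^1(u_i^-)\}+60\varepsilon s .
$$
By (A.5) and (A.6), each of the $4J$ terms involving $\Gamma_i$ or $\Gamma^1_i$ has $L^2$ norm $o(s/J)$ on $\mathcal E_n$, uniformly. The triangle inequality completes the proof. ∎

### A3: Proofs of Theorems 3.1 and 3.2

For Theorem 3.1, take $\hat u=0$ and $J=1$, with $u=0$ denoting the given radii. The bounds of Lemma A3 are then trivial, so the two theorems can be treated together.

Since $nE\phi_{kt}(0)^2\le N$ and $q=o(N)$, Lemma A1 shows that $\sum_t\bar\phi_{kt}(0)$ and $[\bar\phi_k(0)]_K$ are $O_P(\sqrt{qN})$. Put $S_k=\sum_t\phi_{kt}(\hat u)$ and $\Delta_k=S_k-np_k(\hat u)$. Apply Lemma A3 with unit weights, and then with the cosine weights, averaging the squared bounds over $j\le K$. This gives
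$$
\Delta_k=\sum_t\bar\phi_{kt}(0)+o_P(s),\qquad [\phi_k(\hat u)-\bar\phi_k(0)]_K=o_P(s). \tag{A.8}
$$
Thus $S_k/N$ and $np_k(\hat u)/N$ are both within $O_P(\rho)$ of $np_k(0)/N$, where $\rho=Js/N+\sqrt{q/N}\to0$. In particular $\hat N/N=S_2/N\to1$.

With probability tending to one the denominators are positive, and we have the exact identities
$$
\hat N\{\hat\theta-\theta(\hat u)\}=\Delta_1-r_1(\hat u)\Delta_2-\frac{S_2}{S_4}\{\Delta_3-r_2(\hat u)\Delta_4\},
$$
$$
\hat\xi_t=\phi_{1t}(\hat u)-\hat r_1\phi_{2t}(\hat u)-\frac{S_2}{S_4}\{\phi_{3t}(\hat u)-\hat r_2\phi_{4t}(\hat u)\}.
$$
In both, the four coefficients are within $O_P(\rho)$ of $(1,-r_1,-1,r_2)$. The combination of the $\bar\phi_{kt}(0)$ with these population coefficients is $\xi_t$. Moreover, by (A.1),
$$
\rho\sqrt{qN}=sJ\sqrt{q/N}+q=o(s).
$$
It follows from (A.8) that
$$
\hat N\{\hat\theta-\theta(\hat u)\}=\sum_t\xi_t+o_P(s),\qquad \hat s=[\xi]_K+o_P(s).
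$$
Lemma A2 now gives the stated limits. The last assertion of Theorem 3.2 holds because $P(\|\hat u\|\le1/\Lambda)\to1$. ∎

### A4: Proof of Corollary 3.1

(a) Here $s\asymp\sqrt n$, condition (1) holds, and $\Lambda$ can be taken constant. By Ibragimov (1962), the stated mixing condition gives the CLT, possibly degenerate, for centered stationary variables with a finite moment of order $2+\delta$. For fixed $J$ we therefore have $\sqrt{nJ}\,y_{ij}\to\mathcal N(0,v_j)$ in law, with $v_j$ free of $J$, and $\sqrt n(\bar Z^\circ_j)^2\to0$ in probability. Hence
$$
\limsup_nP(\sqrt n\,\omega_J>2J^{-1/4})\le J\sum_{j=1}^dP\{|\mathcal N(0,v_j)|\ge J^{1/4}\}.
$$
The right side tends to zero as $J\to\infty$. Also $q/s\to0$, and $\alpha(g)\to0$ for each fixed $J$. A sufficiently slowly increasing $J=J_n$ therefore satisfies (i)–(iii).

(b) and (c). We have $q\le w+C\log n\le C\ell^b$ and $n\ge N\ge\ell^{10b+21}$, so (1) holds. Take $J=\lceil\ell^{2b+5}\rceil$. Then $J^2q\le C\ell^{5b+10}=o(\sqrt N)$, which is (i).

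For (ii), truncate the variables $(Z_{jt}^{\circ})^2$ at $C\ell$, with $C$ large. With probability tending to one no observation is affected, and each mean changes by at most $1/n$. After centering and rescaling, apply the first part of Lemma A1 to each series on each $\mathcal B_i$. Use a distance $q'\asymp\ell$ for which $\alpha(q')\le(nd)^{-2}$.

The remainders, summed over all $i$ and $j$, have expectation $O(\ell/(nd))$. Each martingale has $O(n/(J\ell))$ increments bounded by $C\ell^2$. Azuma's inequality and a union bound give
$$
\max_{i,j}|y_{ij}|=O_P(\ell^2/\sqrt{nJ}).
$$
The same argument on the whole sample gives $\max_j|\bar Z_j^\circ|=O_P(\ell^2/\sqrt n)$. Since $\ell^4J\le n$ for large $n$, we obtain $\omega_J=O_P(\ell^2/\sqrt{nJ})$. Thus $N\Lambda\omega_J/s=O_P(\ell^{-1/2})$, which is (ii).

In case (b), $\ell\le3\log n$ and $\log(1/\alpha(g))\ge n/(CJ)$, while $\sqrt d\le n^{1-\epsilon/2}$. This gives the first alternative in (iii). In case (c), $J\le Cn^{1/4}$, so $J^4\beta(g)\le CJ^6/n^2\to0$. ∎

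### A5: Proof of Theorem 4.1

If $N_n/h_n^2\to\infty$, Theorem 3.1 applies along every sequence of laws in $\mathcal H_n$. Since $\Phi$ is continuous, the uniform convergence in (a) follows.

For the remaining claims, we cancel the causal effect in (3) by episodes too rare to be seen reliably. The idea of hiding a change of parameter in a rare event goes back to Bahadur and Savage (1956).

*Step 1: the alternatives.* In model (3), closeness means equality. The fair sign $X_{t-1}$ is independent of $(Y_{t'})_{t'\ge t-1}$ and $(X_{t'})_{t'\ge t}$ jointly, so $A_t$ is independent of $(B_t,F_t)$. Given $B_t=1$, we have $F_t=1$ exactly when $\zeta_t=\zeta_{t+l}$. Therefore
$$
\kappa=2^{-n_2},\qquad C_4=r_2=\tfrac12,\qquad N=n\kappa/2,\qquad \theta=\nu^2/2 .
$$
Choose $n_2\ge1$ with $2N_n\le N<4N_n$. Consider any choice of $\nu$ for which
$$
\theta\to0,\qquad 0<N\theta\le h_n/100, \tag{A.9}
$$
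and call the resulting law $P_n$. It has $\alpha(k)=0$ for $k\ge2$. Coupling $\zeta_1$ with a fair sign shows that $\alpha(1)\le\nu\to0$.

At $\nu=0$ we have $\xi_t=A_t(B_t-\kappa)(F_t-\frac12)$, where the $B_t$ are i.i.d. and independent of $X$. These variables are uncorrelated, with variance $\kappa(1-\kappa)/8$. In general $|\xi_t|\le B_t+\kappa$. Coupling the $\zeta_t$ with fair signs, independently of $Y$, thus shows that each $\gamma(h)$ differs from its value at $\nu=0$ by $O(\nu\kappa)$. Since $\gamma(h)=0$ for $|h|>w+1$,
$$
s^2=(1+o(1))N(1-\kappa)/4 \tag{A.10}
$$
for every $q\ge w+2$. Theorem 3.1 applies to $P_n$ with the admissible value $q=w+2$.

*Step 2: the null laws.* Put $m=h_n-1$. Start an episode at each time independently with probability $\pi$, and let it cover $m$ consecutive times. At a covered time, replace $Y_t$ by $(1,\dots,1)$ and $X_t$ by a fresh uniform draw from $\{\pm1,\pm3\}$. The new process is stationary, and we mark its quantities by a prime.

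Write $y=m\pi=x\kappa\theta$ with $0\le x\le20$. A window is untouched with probability $1-y+o(y)$ and is fully covered with probability $y+o(y)$. On a fully covered window the four probabilities are $(C_1^*,\dots,C_4^*)=(\frac1{16},\frac14,\frac1{16},\frac14)$. Thus $C_k'=(1-y)C_k+yC_k^*+o(y)$. Since $y=o(\kappa)$, we obtain, uniformly in $x$,
$$
N'\sim N,\qquad r_1'=\tfrac12+\theta(1-x/8)+o(\theta),\qquad r_2'=\tfrac12-x\kappa\theta/8+o(\theta).
$$
As $\kappa\le\frac12$, the continuous function $x\mapsto\theta'$ is positive at $0$ and, for large $n$, negative at $20$. Choose a zero, and call the resulting law $P_n'$. For large $n$,
$$
n\pi\le40N\theta/m\le\tfrac12. \tag{A.11}
$$

*Step 3: $P_n'$ belongs to $\mathcal H_n$.* Episodes starting at or before time $0$ can affect times $t\ge k$ only if $k<m$, and then with probability at most $m\pi$. If they are ignored in forming the future, the past and the future use independent auxiliary variables. Hence
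$$
\alpha'(k)\le\alpha(k)+m\pi1\{k<m\}.
$$
The definition of $h_n$ gives $a(m)>m/n$, so (A.11) yields $m\pi\le a(m)/2$. Thus $\alpha'(k)\le a(k)$ for all $k$, once $n$ is large.

For the variance, let $\mathcal G$ be the $\sigma$-field of the starting times, and write
$$
\gamma'(h)=E\,\mathrm{Cov}(\xi_0',\xi_h'\mid\mathcal G)+\mathrm{Cov}\{E(\xi_0'\mid\mathcal G),E(\xi_h'\mid\mathcal G)\}.
$$
The second term is an autocovariance function that vanishes for $|h|\ge m+w$. Its sum over $|h|\le h_n+w$ is therefore nonnegative.

The first term vanishes for $|h|>w+1$, and for the other $h$ it equals $\gamma(h)+o(\kappa)$. Indeed, both windows are untouched outside an event of probability $O(y)=o(\kappa)$, and on an untouched window $|\xi_t'-\xi_t|\le o(1)(B_t+\kappa)$. By (A.10), $s'^2\ge(\frac18+o(1))N\ge N'/10$. Also $N'\ge N_n$, so $P_n'\in\mathcal H_n$ for large $n$.

*Step 4: conclusion.* The sample meets an episode with probability at most $(T+m)\pi\le50N\theta/h_n$, for large $n$. So for every event $\mathcal A$ determined by the sample,
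$$
P_n'(\mathcal A)\ge(1-50N\theta/h_n)P_n(\mathcal A). \tag{A.12}
$$

Suppose that $N_n\le M_0h_n^2$ along a subsequence. Take $\theta=c/\sqrt N$ with $c=1/(200\sqrt{M_0})$, so that (A.9) holds. Theorem 3.1, (A.10) and (A.12) give, along that subsequence,
$$
\liminf P_n'(Q_n>z)\ge\tfrac12\{1-\Phi(z-2c)\}.
$$
For a sufficiently large fixed $z$ this exceeds $1-\Phi(z)$, which completes the proof of (a).

If $N_n/h_n^2\to0$, take $\theta=\lambda_n/\sqrt N$, where $\lambda_n\to\infty$ so slowly that $\theta\to0$ and $N\theta/h_n\to0$. Then (A.10) and (A.12) give (b).

Finally, all observations lie in $\{\pm1,\pm3\}$. Every sample standard deviation is therefore at most $3$, and with $e=1/2$ every estimated radius is less than $2$. Closeness still means equality after standardization, so the statistic is unchanged. ∎
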